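# Simpler Proofs for Learning with Annotation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated data often mix easy instances, whose labels are reliable, with hard ones, whose labels resemble coin flips. Beigman and Beigman Klebanov (2009) showed that hard training cases can cost a 0-1 loss minimizer a fraction of order $1/\sqrt N$ of the *easy* test cases, and a simplified voted perceptron a constant fraction. We give simpler, self-contained proofs of both statements. The first pairs each instance with its opposite. The second counts how often a threshold enters and leaves a band. We also show that the rate $1/\sqrt N$ is exact when the direction of the separator is fixed, and is exceeded, by at most a logarithmic factor, when it is not.

## 1 Introduction

Label noise is commonly modeled by flipping every label with the same probability (Angluin and Laird, 1988). Human annotators, however, find some items much more difficult than others. In the model of Beigman Klebanov and Beigman (2009), **easy** instances always receive the correct label, while **hard** instances are labeled by a coin. A learner cannot be blamed for failing to predict the coins. What matters is the damage they do elsewhere.

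**Definition 1** (Beigman and Beigman Klebanov, 2009) *A learner's* **hard case bias** *$\tau$ is the fraction of easy test instances that it gets wrong because its training set contained hard ones.*

The main result of Beigman and Beigman Klebanov (2009), henceforth BBK, is a contrast between two learners trained on $N$ instances. Under 0-1 loss minimization, a bias of order $1/\sqrt N$ can occur with constant probability (their theorem 1). Under a simplified dynamics of the voted perceptron, a constant bias can occur with high probability (their corollary 6). We know of no later proof of either statement, so we take theirs as the benchmark.

Related results do not supply these lower bounds. The minimax excess risk for a class of VC dimension $V$ is of order $\sqrt{V/N}$ (Devroye and Lugosi, 1995; see Massart and Nédélec, 2006), but the lower bound chooses its own distribution of instances and uses slightly biased coins. Awasthi et al. (2015) and Diakonikolas et al. (2019) show that instance-dependent noise defeats minimizers of convex losses, whereas the voted perceptron takes a majority over a trajectory.

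Section 2 treats 0-1 loss. We keep BBK's idea of trapping a thin layer of easy instances behind a band of hard ones. An explicit subset of the cube replaces their normal quantiles, and one use of the central limit theorem replaces three. The lower bound takes about as much space as theirs, and it also covers tilted hyperplanes, which their argument omits. Section 3 treats the voted perceptron in BBK's own configuration. There, a single count replaces an auxiliary Markov chain, its stationary distribution and a coupling. Section 4 discusses the scope of the results.

## 2 0-1 Loss

Let $\mu$ be the uniform distribution on $I_d=\{-1,1\}^d$, $d\ge2$, and put $\operatorname{sgn}(0)=+1$. A *plane* is a classifier $h(x)=\operatorname{sgn}(\langle w,x\rangle-\psi)$. Its *translates* are obtained by changing $\psi$. Apart from textbook probability, we use one outside fact: planes define at most $2^{d^2}$ distinct functions on $I_d$ (Cover, 1965; Muroga, 1971).

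A *configuration* consists of a plane $h^*$ and a set $Q\subset I_d$ of hard instances. Its noise rate is $\mu(Q)$. The sample consists of $N$ independent draws from $\mu$. A draw outside $Q$ is labeled by $h^*$, and a draw in $Q$ by a fresh fair coin. Let $L(h)$ be the number of training errors of a classifier $h$, and let

$$e(h)=\mu\{x\notin Q: h(x)\ne h^*(x)\}.$$

As in BBK's proofs, we measure the bias of the learned classifier by its error rate on easy instances, $\tau=e(h)/(1-\mu(Q))$. For both learners we check that this error is due to the hard cases. We write $\Phi$ for the standard normal distribution function.

**Theorem 1** *Fix $0<\gamma<\frac12$ and $c>0$, and let $d\to\infty$ with $N=\Theta(2^d)$. There is a configuration with noise rate $\gamma+O(1/\sqrt N)$ in which, with probability at least $\Phi(-16c/\sqrt\gamma)-o(1)$, every minimizer of $L$ has $\tau\ge c/\sqrt N$. This holds whether $L$ is minimized over all planes or over the translates of $h^*$.*

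**Idea of the proof:** We make the trapped layer symmetric about the origin. A plane with few errors on easy instances must then agree with $h^*$ almost everywhere, so it cannot profit from a chance surplus of $-1$s among the hard labels. A plane that gives up the layer can.

**Proof:** Choose $\varepsilon=2^{-k}$ with $2c/\sqrt N\le\varepsilon<4c/\sqrt N$. For large $d$ we have $1\le k<d$. Put

$$u(x)=\sum_{i=1}^k2^i(x^d-x^i),\qquad h^*=\operatorname{sgn}u .$$

The layer $E=\{u=0\}=\{x^1=\dots=x^k=x^d\}$ has mass $\varepsilon$, is labeled $+1$, and satisfies $E=-E$. By uniqueness of binary expansions, each positive value of $u$ has mass $\varepsilon/2$. We can therefore choose $\lambda>0$ so that $Q=\{0<u<\lambda\}$ has mass $\gamma+O(\varepsilon)$.

Call a plane $h=\operatorname{sgn}(\langle w,\cdot\rangle-\psi)$ *accurate* if $e(h)<\varepsilon/2$. It suffices to show that, with the stated probability, no accurate plane minimizes $L$.

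If $\psi>0$, then $h$ assigns $-1$ to at least one member of each pair $\{x,-x\}$, and so errs on at least half of $E$. An accurate $h$ therefore has $\psi\le0$, and assigns $+1$ to at least one member of each pair. Whenever it assigns $-1$ to a hard instance $x$, it errs on the easy negative instance $-x$. Thus, for accurate $h$,

$$\mu\{h\ne h^*\}\le 2e(h)<\varepsilon .$$

If $X$ is the number of draws in a set of mass at most $\varepsilon$, Markov's inequality for $2^X$ gives $\mathbb P(X>2\varepsilon N)\le(e/4)^{\varepsilon N}$. Apply this to $E$ and to the at most $2^{d^2}$ sets $\{h\neq h^*\}$ with $h$ accurate. Since $d^2=o(\varepsilon N)$, with probability $1-o(1)$ none of them receives more than $2\varepsilon N$ draws. In that event,

$$L(h)\ge L(h^*)-2\varepsilon N\quad\text{for every accurate }h. \tag{1}$$

The translate $h'=\operatorname{sgn}(u-\lambda)$ differs from $h^*$ exactly on $E\cup Q$. So in the same event, with $Z$ the sum of the hard labels,

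$$L(h')\le L(h^*)+2\varepsilon N+Z. \tag{2}$$

Hence $h'$ beats every accurate plane when $Z\le-16c\sqrt N$. Now $Z$ is a sum of $N$ independent, identically distributed terms in $\{-1,0,1\}$ with mean $0$ and variance $\mu(Q)\to\gamma$. By the central limit theorem, $\mathbb P(Z\le-16c\sqrt N)\to\Phi(-16c/\sqrt\gamma)$. $\square$

The hard cases are responsible for this error. If they are deleted, a minimizer fits all remaining draws. A plane with $e(h)\ge d^2/N$ does so with probability at most $e^{-d^2}$, so by a union bound the error falls below $d^2/N=o(1/\sqrt N)$ with high probability.

The proof uses only $N=O(2^d)$ and $d^4=o(N)$. For translates, the second condition can be weakened to $N\to\infty$, since there are only $O(\sqrt N)$ of them. The binary weights are what make a thin layer available: the levels of the coordinate sum used by BBK have mass of order $1/\sqrt d$ near zero.

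BBK also argue, by comparing translates, that $1/\sqrt N$ is the worst possible order. Standard inequalities prove this for translates, and give a slightly weaker bound for all planes.

**Theorem 2** *In every configuration with noise rate at most $\frac12$, and for every $c>0$:*

*(i) with probability at least $1-64/c^2$, every minimizer over the translates of $h^*$ has $\tau<c/\sqrt N$;*

*(ii) with probability at least $1-e^{-d^2}$, every minimizer over all planes has $\tau<4d/\sqrt N$.*

**Proof:** We use $\tau\le2e(h)$ in both parts.

(i) Put $s=c/(2\sqrt N)$; we may assume $s\le1$. Raising the threshold across a slab changes $L$ by the number of easy draws in the slab plus the sum of its hard labels. The slabs are nested, so all those with easy mass at least $s$ contain the smallest such slab. By Chebyshev's inequality, that slab has more than $sN/2$ easy draws, except with probability $4/(sN)$. Given the positions of the draws, the hard labels taken in order of position form a simple random walk. By Kolmogorov's maximal inequality it stays above $-sN/2$, except with probability $4/(s^2N)$. Lowering the threshold is symmetric. So every translate with $e(h)\ge s$ loses to $h^*$, except with probability $16/(s^2N)=64/c^2$.

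(ii) The difference $L(h)-L(h^*)$ is a sum of $N$ independent terms in $[-1,1]$ with mean $e(h)$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-Ne(h)^2/2)$. Sum over the at most $2^{d^2}$ planes with $e(h)\ge2d/\sqrt N$. $\square$

For translates, the worst case is thus exactly $\Theta(1/\sqrt N)$. For all planes, with $N=\Theta(2^d)$, it is at most $O(\log N/\sqrt N)$.

Some growing factor in (ii) is unavoidable. In the proof of theorem 1, take $\gamma=\frac14$ and $\lambda=2^{k+1}$, so that $Q=\{x^d=x^k=1\}\setminus E$. For $k<i<d$, the plane $\operatorname{sgn}(4x^d-2x^k+x^i-2)$ differs from $h^*$ outside $E$ exactly on $Q\cap\{x^i=-1\}$. It satisfies (2) with $Z$ replaced by the sum $Z_i$ of the labels drawn in that set. Any fixed number $m$ of the variables $Z_i/\sqrt N$ converge jointly in distribution to $(G_0+G_j)/4$, $1\le j\le m$, with the $G$'s independent standard normal. The minimum of these limits tends to $-\infty$ with $m$, and $m$ may be arbitrarily large because $d-k\to\infty$. By (1), for every fixed $c$ this configuration has $\tau\ge c/\sqrt N$ with probability tending to $1$.

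## 3 Voted Perceptron

The voted perceptron (Freund and Schapire, 1999) revises its hyperplane after each mistake, and classifies a test instance by a majority of the hyperplanes it has held. BBK prove their lower bound for a simplified dynamics, in which the direction stays at $(1,\dots,1)$ and only the threshold moves. We work in the same model. Write $v(x)=\sum_i x^i$ and $v_t=v(x_t)$.

> **Algorithm 1** Voted perceptron, simplified dynamics
>
> **Training.** Set $\psi_1=0$. For $t=1,\dots,N$: if $\operatorname{sgn}(v_t-\psi_t)=y_t$, keep $\psi_{t+1}=\psi_t$. Otherwise set
>
> (A) $\psi_{t+1}=\psi_t-y_tv_t$, or (B) $\psi_{t+1}=v_t$.
>
> **Forecasting.** Label $x$ by $\operatorname{sgn}\sum_{t=1}^N\operatorname{sgn}(v(x)-\psi_t)$.

Rule (A) is the offset update in BBK's algorithm, up to the sign and scale of $\psi$. Rule (B) moves the threshold to the misclassified instance, which is how the transitions are described in the proof of their lemma 5. Our proof covers both readings.

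### 3.1 The Adversarial Configuration

Following BBK, let $h^*=\operatorname{sgn}v$, and let the hard set be a tail $Q=\{v>\lambda\}$, with $\lambda>0$ and mass $\gamma\in(0,\frac12)$. If the hard draws are deleted, the threshold never leaves $0$ and the forecast is $h^*$. Every error on an easy instance is therefore hard case bias.

We need three properties of the binomial distribution. The values of $v$ are spaced two apart, their probabilities decrease as $|v|$ grows, and none has probability above $1/\sqrt d$.

### 3.2 Lower Bound on $\tau$

The argument balances the flows into and out of a set of states, a familiar device for Markov chains (see Kelly, 1979).

**Lemma 3** *Let $a$ be a positive even integer. Suppose the band $B=\{0\le v<a\}$ contains no hard instance and has mass $\beta<\gamma/2$. Put $\eta=\gamma/2-\beta$, and let $\eta N>2$. Then, with probability at least $1-N/(\eta N-2)^2$, we have $\psi_t\ge a$ for more than half of the times $1\le t\le N$.*

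**Proof:** The threshold never becomes negative. Indeed, if $\psi_t\ge0$, a mistake has either $y_t=-1$ and $v_t\ge\psi_t$, or $y_t=+1$ and $0\le v_t<\psi_t$. Both rules then give $\psi_{t+1}\ge0$.

If $\psi_t<a$, the threshold *leaves* $[0,a)$ with probability at least $\gamma/2$, because a hard draw labeled $-1$ gives $\psi_{t+1}\ge v_t\ge a$.

If $\psi_t\ge a$, the threshold *enters* $[0,a)$ with probability at most $\beta$. Entering requires $v_t\in(\psi_t-a,\psi_t)$ under rule (A), and $v_t\in[0,a)$ under rule (B). Either interval contains at most $a/2$ values of $v$, all nonnegative, and $B$ consists of the $a/2$ likeliest nonnegative values.

Let $D_t$ be $1$ if step $t$ is an exit, $-1$ if it is an entry, and $0$ otherwise. Exits and entries alternate, so $\sum_tD_t\le1$. Let $m_t$ be the expectation of $D_t$ given the first $t-1$ labeled draws. If $\psi_t<a$ at least half of the time, then

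$$\sum_{t=1}^N(m_t-D_t)\ \ge\ \frac N2\cdot\frac\gamma2-\frac N2\cdot\beta-1\ =\ \frac{\eta N-2}{2}.$$

Given the past, each term on the left has mean $0$ and takes at most two values, a unit apart. The terms are therefore uncorrelated, and their sum has variance at most $N/4$. Chebyshev's inequality gives the claim. $\square$

**Corollary 4** *Let $b=\min(\gamma/2,\frac12-\gamma)$ and $d\ge9/b^2$. With probability $1-O(1/(\gamma^2N))$, algorithm 1 has $\tau\ge b/3$. In particular, at a constant noise rate, $\tau=\Theta(1)$ with high probability.*

**Proof:** Increasing $a$ by two adds at most $1/\sqrt d\le b/3$ to $\beta$, so we can choose $a$ with $b/3\le\beta\le2b/3$. Then $\eta\ge\gamma/6$. The band misses $Q$: otherwise the two sets would cover $\{v\ge0\}$, although $\beta+\gamma<\frac12$. By lemma 3, with the stated probability most thresholds lie above the whole band. The vote then assigns $-1$ to all of $B$, which consists of easy $+1$ instances. $\square$

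No relation between $N$ and $d$ is needed. For $\gamma\le\frac13$ and large $d$, the same proof allows $\beta$ arbitrarily close to $\gamma/2$, the mass of the band that BBK use.[^1]

[^1]: The strict inequality $\beta<\gamma/2$ also repairs a step in their lemma 5. The three-state chain displayed there has stationary mass $\frac12$ on its first state, rather than $\frac13$, so it yields a tie instead of a majority.

## 4 Discussion

The proofs show why the two learners differ. To a 0-1 loss minimizer, opposite hard labels cancel, and only their surplus, of order $\sqrt N$ on any fixed set, can pay for errors on easy instances. To the perceptron they do not cancel. While its threshold is low, it ignores every hard $+1$ and is thrown upward by every hard $-1$. This happens at rate $\gamma/2$, while returns to a band of mass $\beta$ happen at rate at most $\beta$.

Our results have two limitations. We have not optimized the constants in theorem 1, and they do not reproduce BBK's numerical illustration for a dataset of 10,000 items. Also, corollary 4, like the result it reproves, concerns the simplified dynamics. It makes no claim about a perceptron whose direction is learned along with its threshold.
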